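# Finite Gate Sets for Generalized Circuits Realize Every Complexity in PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized circuits stay PPAD-complete under some restrictions of their gate types and become easy under others. This suggests a dichotomy like the one for constraint satisfaction. We show that there is none unless PPAD = FP. For every problem $\Pi$ in PPAD, we construct eight continuous piecewise linear gates such that, for all sufficiently small $\varepsilon\ge 0$, finding an $\varepsilon$-approximate solution of a circuit over these gates is polynomial-time equivalent to solving a list of instances of $\Pi$. The wiring of the circuit is unrestricted. These gate sets contain no constant gates. A second construction, with twelve comparison-like gates, gives the same equivalence when all constant gates are allowed. In particular, some gate set is CLS-complete, and PPAD-hardness of a gate set is undecidable unless PPAD = FP. For the continuous gates, we also control how the complexity depends on $\varepsilon$: any three problems in PPAD of non-decreasing difficulty occur, in their list versions, at constant, inverse-polynomial and inverse-exponential precision for a single gate set.

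## 1 Introduction

Many PPAD-hardness proofs for approximate equilibria pass through generalized circuits (Chen, Deng and Teng, 2009). Such a proof has to simulate every gate type in the target problem, so it matters which gate types are needed. Schuldenzucker and Seuken (2019) showed that the Boolean gates can be dropped, and they proposed the study of sub-classes of generalized circuits. Since then, hardness has been shown for truncated addition together with $1-y$ (Filos-Ratsikas et al., 2023), for the two gates of Pure-Circuit (Deligkas et al., 2024), and for four of the standard gates up to the optimal error threshold $1/6$ (Kanellopoulos and Melissourgos, 2026).

A generalized circuit is a system of constraints on variables in $[0,1]$. Each constraint is a *gate* that determines one variable from a few others, up to an error $\varepsilon$, and the dependencies may be cyclic. Every finite set $\mathcal F$ of gate types thus defines a search problem $\varepsilon$-GCircuit$(\mathcal F)$, just as a finite set of relations defines a constraint satisfaction problem. Over a finite domain, problems of the latter kind are always in P or NP-complete (Schaefer, 1978; Bulatov, 2017; Zhuk, 2020). For constant $\varepsilon$, a variable in a generalized circuit has only finitely many relevant values as well. One may therefore expect every gate set to be either PPAD-complete for some constant $\varepsilon$ or tractable for all of them.

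In this paper, we show that gate sets are instead as varied as PPAD itself. For every $\Pi\in$ PPAD, there is a set $\mathcal F$ of eight continuous piecewise linear gates such that $\varepsilon$-GCircuit$(\mathcal F)$ is equivalent to solving a list of instances of $\Pi$. This holds for all $\varepsilon$ below a threshold that depends on $\Pi$, including $\varepsilon=0$. Lists cannot be avoided, because a disjoint union of circuits is a circuit. We thus obtain an exact description of the complexities that such gates can have (Section 4).

It is easy to find gates that can express $\Pi$. The difficulty is to make sure that they express nothing harder, however they are wired. We arrange that a circuit can be solved by exhibiting a defect in its own wiring, and that the parts without a defect encode instances of $\Pi$ (Section 3).

The construction also controls the role of $\varepsilon$. Schuldenzucker and Seuken (2019) identified *monotonicity* as a basic requirement on a solution concept. It implies that the problem cannot get easier as $\varepsilon$ decreases. We prove a converse: every uniform, non-decreasing sequence of problems in PPAD is realized, in its list version, by one gate set along a geometric sequence of precisions (Section 4.3).

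Our continuous gate sets do not include the usual constant gates. We therefore give a second construction that allows all constants. It uses discontinuous gates of the same form as the standard comparison gate (Section 5). We then discuss prior work and show that the three classical levels of precision can have any three non-decreasing complexities, again up to lists (Section 6). Appendix A carries the main result over to well-supported equilibria of graphical games with finitely many payoff tables.

## 2 Preliminaries: Generalized Circuits Over a Gate Set

Let $[y]:=\min(1,\max(0,y))$, and let $y=z\pm\varepsilon$ stand for $|y-z|\le\varepsilon$. *Piecewise linear* (PL) functions are always continuous, with finitely many pieces and rational coefficients.

A *gate set* $\mathcal F$ is a set of gate types from Table 1. A *circuit over* $\mathcal F$ consists of nodes and gates. Each gate has a type in $\mathcal F$, an ordered list of input nodes, and an output node. No node is the output of two gates. There is no other restriction. In particular, fan-out is unbounded and the nodes of a gate need not be distinct. An $\varepsilon$-*solution* assigns a value $x[v]\in[0,1]$ to each node so that all constraints hold. For rational $\varepsilon\ge0$, the problem $\varepsilon$-GCircuit$(\mathcal F)$ asks for a rational $\varepsilon$-solution of polynomial length.

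**Table 1** The constraint at a gate with inputs $a_1,\dots,a_k$ and output $v$, where $x[a]:=(x[a_1],\dots,x[a_k])$.

| Gate Type | Given By | Constraint |
|---|---|---|
| Function gate | PL $f:[0,1]^k\to[0,1]$ | $x[v]=f(x[a])\pm\varepsilon$ |
| Threshold gate | PL $\varphi:[0,1]^k\to\mathbb R$ | $\varphi(x[a])<-\varepsilon\Rightarrow x[v]\le\varepsilon$ <br> $\varphi(x[a])>\varepsilon\Rightarrow x[v]\ge1-\varepsilon$ |
| Constant $C_\zeta$ | rational $\zeta\in[0,1]$ | $x[v]=\zeta\pm\varepsilon$ |

The standard arithmetic gates are function gates. The comparison gate and the strong Boolean gates of Schuldenzucker and Seuken (2019) are threshold gates. For example, their OR gate has $\varphi(y,z)=\max(y,z)-1/2$. All constraints in Table 1 are *monotonic*: an $\varepsilon$-solution is an $\varepsilon'$-solution for every $\varepsilon'\ge\varepsilon$.

In a *total search problem* $\Pi$, every instance $I\in\{0,1\}^*$ has a solution, and solutions have polynomial length and can be checked in polynomial time. We write $\le_P$ for polynomial-time many-one reducibility and $\equiv_P$ for reducibility in both directions. The *list version* $\Pi^*$ asks for a solution to each instance in a given list. Thus $\Pi$ and $\Pi^*$ are equivalent under Turing reductions. The *level* $\ell(I)$ of an instance is its number of leading ones. We will use it to specify the precision at which $I$ becomes relevant.

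We need two known results. First, for every finite set of function gates, finding an exact solution is in PPAD (Etessami and Yannakakis, 2010). Second, the following problem, Pure-Circuit, is PPAD-complete (Deligkas et al., 2024, Theorem 2.1). Nodes take values in $\{0,1,\bot\}$, and each is the output of exactly one gate. Each gate has three distinct nodes and one of two types.

- A NOR gate must output 1 if both inputs are 0, and it must output 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

We mostly use this result through the functions
$$g_1(y,z)=[4y-1],\qquad g_2(y,z)=[4y-2],\qquad g_3(y,z)=[2-4\max(y,z)].$$
Read values in $[0,1/4]$ as 0, values in $[3/4,1]$ as 1, and all others as $\bot$. At error $1/4$, the function $g_3$ implements NOR. The pair $g_1,g_2$ implements PURIFY, since $g_1=1$ for $y\ge1/2$ and $g_2=0$ for $y\le1/2$. Hence, if $\Pi\in$ PPAD, we can map each instance $I$ in polynomial time to a circuit $P_I$ over $\{g_1,g_2,g_3\}$ whose $1/4$-solutions yield solutions of $I$.

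## 3 A Finite Automaton Can Check Its Own Wiring

We begin with a discrete problem. Fix the set of *labels* $\Lambda=\{\triangleright,0,1,\square\}$. Let $\Sigma$ be a finite set of *letters* with two distinguished elements $\circ$ and $*$. Let $Q$ be a finite set of *states*, and let $\tau:Q\times\Lambda\times\Sigma\times\Sigma\to Q$.

A *ring system* consists of:

- a finite set $N$ of *ring nodes*, with labels $\lambda:N\to\Lambda$;
- a finite set of *outside nodes* $u$, each with a fixed letter $\sigma(u)$;
- a permutation $p$ of $N$, giving each ring node its *predecessor*;
- a map $s$ giving each ring node an arbitrary node as its *side input*.

The cycles of $p$ are the *rings*, and $v^+:=p^{-1}(v)$ is the *successor* of $v$. Nodes with label $\triangleright$ are *roots*. A *run* assigns to each $v\in N$ a letter $\sigma(v)$ and a state $q(v)$ such that
$$q(v)=\tau\big(q(p(v)),\lambda(v),\sigma(v),\sigma(s(v))\big).\tag{1}$$
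For $j\in\mathbb N$, a run is $j$-*quiet* if every ring node with letter $*$ is followed by $j+1$ nodes with letter $\circ$. It is $\infty$-*quiet* if no ring node has letter $*$. Quietness is only needed to control the precision.

**Lemma 1.** *For every total search problem $\Pi$ there are $\Sigma$, $Q$ and $\tau$ with the following properties, where all computations take polynomial time.*

1. *Given any ring system and $j\in\mathbb N\cup\{\infty\}$, we can compute a list of instances of level at most $j$, and from any solutions to them a $j$-quiet run.*
2. *Given an instance $I$ and $n$ in unary, we can compute a ring system $W_I$ such that from any $\ell(I)$-quiet run we can compute a solution of $I$. It consists of one ring with at least $n$ nodes and exactly one root, and it has no outside nodes. The nodes $v,p(v),s(v)$ are distinct for every $v$.*
3. *Each state has a* parity *in $\{0,1\}$, which $\tau$ preserves at labels other than $\triangleright$. For each $\pi\in\{0,1\}$ there is a state $\bot_\pi$ of parity $\pi$. Whatever the letters, $\tau$ maps $\bot_\pi$ to a state of parity $1-\pi$ at the label $\triangleright$, and to itself at all other labels.*

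*Proof.* We first define a regular language $L$, then $\tau$, and then verify the properties.

**The machine.** Let $M$ be a nondeterministic Turing machine with a single one-way infinite tape and blank symbol $\square$. On input $I$, it guesses a string and accepts if that string is a solution. Otherwise it rejects. All computations halt in polynomial time, and solutions and accepting computations can be converted into each other.

Let $\Theta$ be the set of cell contents, that is, tape symbols with or without a head and its control state. A *window* is a word over $\Theta$ with at most one head. A window $R'$ *follows* a window $R$ of the same length if it results from a legal move of $M$, where the head is deleted if it leaves the window. If $R$ has no head or has halted, then only $R$ itself follows $R$. A finite automaton that reads $R$ and $R'$ in parallel can check this relation.

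**The language.** A letter is a pair of a *weight* in $\mathbb F_3$ and a *symbol* in $\Theta\cup\{\vdash,\#,\alpha,\alpha',\circ,*\}$. The distinguished letters are $(0,\circ)$ and $(0,*)$.

Call a ring *rooted* if it has exactly one root. List its nodes as $v_0,\dots,v_{m-1}$, where $v_0$ is the root, $v_{i+1}=v_i^+$, and indices are taken modulo $m$. Its *transcript* is the sequence of triples $(\lambda(v_i),\sigma(v_i),\sigma(s(v_i)))$. We call the three components the *label word*, the *own word* and the *side word*. Let $L$ consist of the transcripts that satisfy at least one of the following conditions.

- **(L1)** The label word is not of the form $\triangleright I\,\square\cdots\square$ with $I\in\{0,1\}^*$ and at least one $\square$.
- **(L2)** The own word and the side word have different total weights.
- **(L3)** Read cyclically, the own word contains the symbols $\alpha\alpha'$ consecutively, and the side word does not.
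- **(L4)** The own word starts with the letter $*$, and its letter is not $\circ$ at the first position after 0 whose label is not 1.
- **(L5)** The symbols of the own word are $\vdash R_0\#R_1\#\cdots\#R_r$ with $r\ge0$ and $R_i\in\Theta^*$, and the following hold.
  - (a) If $r=0$, the side word has $\vdash$ at position 0. Otherwise it has $\vdash$ at the position of the first $\#$ of the own word, and after that position it has $\#$ exactly where the own word does.
  - (b) $R_0$ spells the labels at its positions, with the head in its initial state on the first cell, if there is one.
  - (c) For $1\le i<r$, the word $R_i$ contains no rejecting state and follows the window that the side word shows at the same positions.

Each condition can be checked by a finite automaton. Let $\mathcal A$ be a deterministic finite automaton for $L$.

**The transition function.** A state consists of a parity $\pi$ and a *memory*. The memory is either empty, which gives the state $\bot_\pi$, or a pair $(c,\theta)$ of a letter and a state of $\mathcal A$.

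At a node that is not a root, $\tau$ advances $\theta$ by the triple of that node, if the memory is not empty, and changes nothing else. A root $v$ is *satisfied* if the incoming memory is a pair $(c,\theta)$ such that $\theta$ is accepting or $c\ne\sigma(v)$. At a root, the new parity is 0 if the root is satisfied and $1-\pi$ otherwise. The new memory consists of $\sigma(v)$ and the state that $\mathcal A$ reaches from its initial state on the triple of $v$. Property 3 is immediate.

On a rooted ring, the root receives its own letter and the state of $\mathcal A$ after the whole transcript. If it is not satisfied, then the parity changes exactly once around the ring, which is impossible. If it is satisfied, parity 0 is consistent. Hence given letters on a rooted ring extend to states satisfying (1) if and only if the transcript is in $L$.

**Rotations.** Suppose that $s(v_i)=v_{i-w}$ for all $i$, where $1\le w<m$, and that the own word has the form in (L5). The side word then has $\vdash$ only at position $w$. So (a) holds exactly if the symbols $\#$ stand at the positive multiples of $w$. In that case $r=\lfloor(m-1)/w\rfloor$, the words $R_0,\dots,R_{r-1}$ have length $w-1$, and (c) compares $R_i$ with $R_{i-1}$.

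**Property 2.** Let $T\ge\max(n,1)$ be a polynomial bound on the running time of $M$ on $I$. Put $w=|I|+T+2$ and $m=(T+2)w$. Let $W_I$ be the ring of length $m$ with label word $\triangleright I\,\square\cdots\square$ and $s(v_i)=v_{i-w}$.

Consider an $\ell(I)$-quiet run. Its transcript is in $L$. Condition (L1) fails by construction. Conditions (L2) and (L3) fail because the side word is a rotation of the own word. Condition (L4) refers to position $\ell(I)+1$, so it fails by quietness. Thus (L5) holds, with $r=T+1$. The head cannot leave a window of length $w-1$ within $T$ steps. So $R_0,\dots,R_T$ is a complete computation on $I$ that does not reject, and it yields a solution.

**Property 1, choice of weights.** Call a ring *closed* if $s$ permutes its nodes. Give weight 0 to all nodes of closed rings, and let $N'$ be the union of the other rings. We claim that there are weights $z$ on $N'$ such that
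$$\sum_{v\in Z}\big(z(v)-z(s(v))\big)\ne0\qquad\text{for every ring }Z\subseteq N'.\tag{2}$$

Let $U$ be the largest union of rings in $N'$ with $U\subseteq s(U)$. To compute it, start from $N'$ and repeatedly delete a ring that is not contained in the image of the current set. By counting, $s$ permutes $U$. Call the orbits of $U$ under the group generated by $p$ and $s$ *blocks*. A block consisting of one ring would be a closed ring, so each block has at least two rings. We can therefore choose targets $t_Z\in\{1,2\}$ that sum to $0$ in $\mathbb F_3$ over each block: use pairs $1,2$ and, if needed, one triple $1,1,1$. Put $t_Z=1$ for the other rings in $N'$.

Consider the linear system that equates the left-hand side of (2) with $t_Z$ for every $Z\subseteq N'$. Take a linear combination of its equations in which all unknowns cancel, and let $y(v)$ be the coefficient of the ring of $v$. Cancellation means that
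$$y(u)=\sum_{v\in N':\,s(v)=u}y(v)\qquad\text{for all }u\in N'.$$
So the support $S$ of $y$ is a union of rings with $S\subseteq s(S)$, and therefore $S\subseteq U$. Since $s$ permutes $U$, the same equation gives $y(s(v))=y(v)$ on $U$. Hence $y$ is constant on each block, and $\sum_Z y(Z)t_Z=0$. The equations of rings in $U$ involve no fixed weights, so the combination reads $0=0$. The system is thus consistent, and Gaussian elimination finds weights satisfying (2).

**Property 1, choice of symbols and states.** All symbols are $\circ$ unless stated otherwise.

- If a ring has no root, give all its nodes the state $\bot_0$.
- If it has several roots, give one of them the symbol $\alpha$. This root is satisfied because its letter differs from that of the previous root. Starting there with parity 0 and applying (1) once around the ring gives consistent states.
- If it is rooted but not closed, its transcript satisfies (L2).
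- If it is rooted and its label word satisfies (L1), its transcript is in $L$.

Any remaining ring is rooted and closed, with label word $\triangleright I\,\square\cdots\square$. Its transcript depends only on its own letters. We distinguish three cases.

- Suppose that $s(v_{i+1})\ne s(v_i)^+$ for some $i$. Give $s(v_i)$ the symbol $\alpha$ and its successor the symbol $\alpha'$. The side word has $\alpha$ only at position $i$, and it does not have $\alpha'$ at position $i+1$. So (L3) holds.
- Otherwise $s(v_i)=v_{i-w}$ for all $i$ and some $1\le w\le m$. If $\ell(I)>j$, put $*$ at position 0 and $\alpha$ at position $\ell(I)+1$. Then (L4) holds, and $*$ is followed by at least $j+1$ letters $\circ$.
- If instead $\ell(I)\le j$, add $I$ to the list. A solution gives an accepting computation. Follow it in a window of length $w-1$, repeating the window once the head has halted or left. For $w<m$, write these windows as $R_0,\dots,R_{r-1}$ and fill $R_r$ with blanks. For $w=m$, write only $R_0$. Then (L5) holds.

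Every rooted ring now has its transcript in $L$, so we obtain a run. The letter $*$ occurs only in the second case, so the run is $j$-quiet. □

## 4 Realizing Every Problem in PPAD With Continuous Gates

Two obstacles separate Lemma 1 from a statement about function gates. First, a run chooses its letters freely, whereas a function gate has no freedom at $\varepsilon=0$. We solve this by storing an infinite sequence of letters in each value and letting each gate remove the first one. Around a cycle, any periodic sequence of the right period is then consistent. Second, continuity creates solutions that encode no letters at all. We detect those and use them to switch on the circuit $P_I$.

### 4.1 The Gate Set

Fix $\Pi\in$ PPAD and take $\Sigma,Q,\tau$ from Lemma 1. Let $d=\max(|Q|,|\Sigma|)$ and $b=8d$. Number the states and the letters from 0, with $\circ=0$. For a sequence of digits in $\{0,\dots,d-1\}$, put
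$$\langle a_0a_1a_2\cdots\rangle:=\sum_{i\ge0}a_ib^{-i-1}\in[0,1/8].$$
For $q\in Q$ and $a\in\Sigma$, define the *cell*
$$K(q,a):=\{y\in[0,1]:|b^2y-bq-a|\le1/4\}.$$
The cells are disjoint closed subintervals of $[0,1/8]$. For $y\in K(q,a)$, let $r(y):=b^2y-bq-a$. If $\omega$ is a sequence of letters, then $\langle qa\omega\rangle$ lies in $K(q,a)$ and has remainder $r=\langle\omega\rangle\le1/8$.

For each label $\lambda$ we define a gate $F_\lambda$. For $y\in K(q,a)$ and $z\in K(q',c)$, let
$$F_\lambda(y,z):=\frac{\tau(q,\lambda,a,c)+\rho(y)}{b},\qquad\rho(y):=\begin{cases}\max(r(y),0)&\text{if }a\ne *\\0&\text{if }a=*.\end{cases}$$
This specifies $F_\lambda$ on finitely many disjoint rectangles. We extend it to a PL function $[0,1]^2\to[0,1]$ by triangulating the square. By construction,
$$F_\lambda(\langle qa\omega\rangle,\langle q'c\omega'\rangle)=\begin{cases}\langle\tau(q,\lambda,a,c)\,\omega\rangle&\text{if }a\ne *\\ \langle\tau(q,\lambda,a,c)\,00\cdots\rangle&\text{if }a=*.\end{cases}\tag{3}$$

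Next, let $\beta(y):=\big[8\min_{q,a}|b^2y-bq-a|-1\big]$. This function is 0 at every point $\langle qa\omega\rangle$ and 1 outside the cells. Define
$$A(y,z):=\max(\beta(y),\beta(z)),\qquad H_i(u,y,z):=\min(\beta(u),g_i(y,z))\quad(i=1,2,3).$$
Let $\mathcal F_\Pi$ consist of the four gates $F_\lambda$ and of $A,H_1,H_2,H_3$. Note that $\mathcal F_\Pi$ can be computed from the machine $M$. Finally, put $\varepsilon_j:=b^{-j-2}/4$ and $\varepsilon_\infty:=0$.

### 4.2 Equivalence With the Given Problem

**Theorem 1.** *For every $\Pi\in$ PPAD, the set $\mathcal F_\Pi$ of eight function gates has the following properties, where all computations take polynomial time.*

1. *Given any circuit over $\mathcal F_\Pi$ and $j\in\mathbb N\cup\{\infty\}$, we can compute a list of instances of $\Pi$ of level at most $j$, and from any solutions to them an $\varepsilon_j$-solution of the circuit.*
2. *Given an instance $I$, we can compute a circuit over $\mathcal F_\Pi$ such that from any $\varepsilon_{\ell(I)}$-solution we can compute a solution of $I$.*

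*Proof.* 1: If $v$ is the output of a gate $F_\lambda$, let $\lambda(v)=\lambda$ and let $p(v)$ be the first input of that gate. Call all other nodes *ground nodes*. The ring nodes are the nodes on cycles of $p$. From any remaining node, following $p$ leads to a ring node or to a ground node.

Each node $u$ that leads to a ring has a *twin* $\bar u$ on that ring. We set $\bar u:=u$ for ring nodes and $\bar u:=\big(\overline{p(u)}\big)^+$ otherwise. If the gate of a ring node $v$ has second input $u$, put $s(v):=\bar u^+$. If $u$ has no twin, let $s(v)$ be an outside node with letter $\circ$. This defines a ring system. Lemma 1 gives the list of instances and, from their solutions, a $j$-quiet run $(\sigma,q)$.

We now give each node a sequence of letters. For a ring node, let $\omega(v):=\sigma(v^+)\sigma(v^{++})\cdots$. For any other node, let $\omega(u):=\omega(\bar u)$ if $u$ has a twin and $\omega(u):=00\cdots$ if not. Whenever $p(v)$ is defined, $\omega(v)$ is $\omega(p(v))$ without its first letter. At the gate of a ring node $v$, the sequences of the two inputs start with $\sigma(v)$ and $\sigma(s(v))$.

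Ring nodes already have states. Give ground nodes state 0. For every other node $v$, put $q(v):=\tau(q(p(v)),\lambda(v),a,c)$, where $a$ and $c$ are the first letters of the sequences of its two inputs. This is well defined by induction along $p$. Finally, set
$$x[v]:=\langle q(v)\,\omega(v)\rangle.$$
Each sequence is periodic, with period at most the number of nodes. So these values are rational and have polynomial length.

Since $\beta$ vanishes at all these values, the gates $A$ and $H_i$ evaluate to 0. Their outputs are ground nodes and have value 0. By (1) and (3), the gate $F_\lambda$ at $v$ holds exactly unless $\omega(p(v))$ starts with $*$. That does not happen for $j=\infty$. For finite $j$, it implies that $\omega(v)$ starts with $j+1$ zeros, so the error is at most $b^{-j-2}/8\le\varepsilon_j$.

2: The circuit has three parts.

- Each node $v$ of $W_I$ is the output of a gate $F_{\lambda(v)}$ with inputs $p(v)$ and $p(s(v))$.
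- A binary tree of $A$ gates has the nodes of $W_I$ as its leaves. Call its output $o$.
- In a copy of $P_I$, each gate $g_i$ is replaced by $H_i$, with $o$ as the additional first input.

Let $k=\ell(I)$ and $\varepsilon=\varepsilon_k$, and let $x$ be an $\varepsilon$-solution.

Suppose first that some node of $W_I$ has a value outside the cells. By induction, every $A$ gate above it has output at least $1-\varepsilon$, which is again outside the cells. Thus $\beta(x[o])=1$. The third part is then a $1/4$-solution of $P_I$, and it yields a solution of $I$.

Otherwise, each node $v$ of $W_I$ has its value in some cell $K(q(v),a(v))$. Put $\sigma(v):=a(p(v))$ and $t(v):=a(v)+r(x[v])$. Let $\tau_v$ be the right-hand side of (1). Multiplying the constraint at $v$ by $b$ gives
$$q(v)+t(v)/b=\tau_v+\rho(x[p(v)])\pm b\varepsilon.$$
Here $|t(v)/b|\le1/8$, $0\le\rho\le1/4$ and $b\varepsilon\le1/4$. So the integers $q(v)$ and $\tau_v$ are equal, and $(\sigma,q)$ is a run. It also follows that
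$$t(v)=b\,\rho(x[p(v)])\pm b^2\varepsilon.\tag{4}$$

It remains to show that the run is $k$-quiet. Let $\sigma(u_0)=*$ and $u_{i+1}=u_i^+$. We claim that
$$|t(u_i)|\le b^2\varepsilon(1+b+\dots+b^i)\qquad\text{for }0\le i\le k.$$
For $i=0$, this is (4) with $\rho=0$. Suppose it holds for some $i\le k$. Then $|t(u_i)|\le2b^{i+2}\varepsilon\le1/2$. This forces $a(u_i)=0$, so $\rho(x[u_i])\le|t(u_i)|$, and (4) gives the bound for $i+1$. In particular, $\sigma(u_{i+1})=a(u_i)=\circ$ for $0\le i\le k$. Lemma 1 now yields a solution of $I$. □

This determines which complexities function gates can have.

**Corollary 1.** *For every $\Pi\in$ PPAD there are a set $\mathcal F$ of eight function gates and an $\varepsilon_0>0$ such that*
$$\varepsilon\text{-GCircuit}(\mathcal F)\equiv_P\Pi^*\qquad\text{for all rational }\varepsilon\in[0,\varepsilon_0].$$
*Hence a total search problem $\Pi$ is equivalent to $\varepsilon$-GCircuit$(\mathcal F)$, for some finite set $\mathcal F$ of function gates and some $\varepsilon$, if and only if $\Pi\in$ PPAD and $\Pi^*\le_P\Pi$.*

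*Proof.* Prefix every instance with 0, so that it has level 0, and let all other strings be trivial instances. Apply Theorem 1. Part 2, disjoint unions and monotonicity give the reduction from $\Pi^*$. Part 1 with $j=\infty$ gives the reduction to $\Pi^*$. For the "only if" direction, $\varepsilon$-GCircuit$(\mathcal F)$ is in PPAD, and a list of circuits can be merged into one. □

For example, CLS equals PPAD $\cap$ PLS (Fearnley et al., 2023), and both of these classes are closed under Turing reductions (Buss and Johnson, 2012). So some gate set is CLS-complete for all small $\varepsilon$. Another gate set is equivalent to computing the values of a simple stochastic game, a problem in PPAD (Etessami and Yannakakis, 2010) that is closed under disjoint union. To exclude a dichotomy, we only need PPAD $\ne$ FP.

**Corollary 2.** *Assume that PPAD $\neq$ FP.*

1. *There is a finite set $\mathcal F$ of function gates such that $\varepsilon$-GCircuit$(\mathcal F)$ is not PPAD-hard for any $\varepsilon\ge0$, and not in FP for any sufficiently small $\varepsilon\ge0$.*
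2. *It is undecidable whether a given finite set of function gates is PPAD-hard for some $\varepsilon>0$.*

*Proof.* 1: We use the diagonalization of Ladner (1975). Let $\Pi_f$ be Pure-Circuit on instances $I$ with $f(|I|)$ even, and trivial on all others. Requirement $2i$ is that the $i$-th polynomial-time algorithm does not solve $\Pi_f$. Requirement $2i+1$ is that the $i$-th polynomial-time reduction does not reduce Pure-Circuit to $\Pi_f^*$. Each requirement, if true, has a finite witness. Put $f(0)=0$. Let $f(n+1)=f(n)+1$ if $n$ steps of exhaustive search find a witness for requirement $f(n)$, using only $f(0),\dots,f(n)$. Otherwise let $f(n+1)=f(n)$.

Then $f(n)$ is computable in time polynomial in $n$, so $\Pi_f\in$ PPAD. If $f$ stabilized at an even value, a polynomial-time algorithm would solve all but finitely many instances of Pure-Circuit. If it stabilized at an odd value, Pure-Circuit would reduce to a problem in FP. So all requirements are met. Now apply Corollary 1 to $\Pi_f$, and use monotonicity for $\varepsilon>\varepsilon_0$.

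2: Given a Turing machine, let $\Pi$ be Pure-Circuit on those $I$ for which the machine halts on empty input within $|I|$ steps, and trivial on all others. This problem is PPAD-complete if the machine halts and in FP if it does not. The gate set of Corollary 1 can be computed from the machine. □

### 4.3 Monotonicity Is the Only Restriction

Call a sequence $\Pi_0,\Pi_1,\dots$ of problems *uniform* if the combined problem is in PPAD. In the combined problem, the string $1^j0I$ asks for a solution of $I$ in $\Pi_j$, and strings without a 0 are trivial.

For any finite set of function gates, the problems at a decreasing geometric sequence of precisions form a uniform sequence. Each is equivalent to its list version, and by monotonicity each reduces to the next. Conversely, every such sequence occurs.

**Corollary 3.** *For every uniform sequence $\Pi_0\le_P\Pi_1\le_P\cdots$ there are a set $\mathcal F$ of eight function gates and an integer $b\ge2$ such that, with $\varepsilon_j=b^{-j-2}/4$,*
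$$\varepsilon_j\text{-GCircuit}(\mathcal F)\equiv_P\Pi_j^*\qquad\text{for every }j\in\mathbb N.$$

*Proof.* Apply Theorem 1 to the combined problem. Instances of $\Pi_j$ have level $j$. The non-trivial instances of level at most $j$ belong to $\Pi_0,\dots,\Pi_j$, all of which reduce to $\Pi_j$. □

*Remark* 1 (Non-monotonic gates). Schuldenzucker and Seuken (2019) pointed out that, with the original Boolean gates, a problem might conceivably become easier as $\varepsilon$ decreases. For suitable gate sets it does. The original NOT gate requires an output $\ge1-\varepsilon$ on inputs $\le\varepsilon$, and an output $\le\varepsilon$ on inputs $\ge1-\varepsilon$. Combine it with the gate $[1/4-y]$ and with PL gates $H_i'(u,y,z)$ that equal $g_i(y,z)$ for $u\ge3/4$ and $1/8$ for $u=1/8$. For $\varepsilon<1/8$, setting all nodes to $1/8$ is a solution. For $\varepsilon=1/4$, a node that feeds itself through $[1/4-y]$ has value at most $1/4$. Its negation switches on the gates $H_i'$, so the problem is PPAD-hard.

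## 5 Admitting All Constants

The constant $C_1$ would switch on the gates $H_i$ and make $\mathcal F_\Pi$ PPAD-complete. One might therefore suspect that a dichotomy returns once constants are allowed. For threshold gates it does not.

We now place $P_I$ on the ring itself. A node may always leave its role in $P_I$ and take part in a run instead, whatever its inputs are. So no constant can force it to compute. On $W_I$, however, one node that leaves takes the whole ring with it.

**Theorem 2.** *For every $\Pi\in$ PPAD there are a set $\mathcal T$ of twelve threshold gates with five inputs and an $\varepsilon_0>0$ such that*
$$\varepsilon\text{-GCircuit}\big(\mathcal T\cup\{C_\zeta:\zeta\in[0,1]\cap\mathbb Q\}\big)\equiv_P\Pi^*\qquad\text{for all rational }\varepsilon\in[0,\varepsilon_0].$$

*Proof.* **The gates.** Take $\Sigma,Q,\tau$ from Lemma 1. For all $q\in Q$ and letters $c\ne *$, choose distinct rational *code points* $\kappa(q,c)$. They lie in $[0.1,0.2]$ if $q$ has parity 0 and in $[0.8,0.9]$ if $q$ has parity 1. A number *reads as* $(q,c)$ if $\kappa(q,c)$ is one of the code points nearest to it. Let $\varepsilon_0$ be the smaller of $1/200$ and one fifth of the least distance between code points. Put
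$$f_\pi:=\kappa(\bot_\pi,\circ),\qquad\nu(y):=[10y-4.5],\qquad D(y):=\max(y-0.6,0)+\min(y-0.4,0).$$

Fix $\lambda\in\Lambda$ and $i\in\{1,2,3\}$. Let $\eta=-1$ if $\lambda=\triangleright$, and $\eta=1$ otherwise. For $y\in[0,1]^4$, let $e(y)$ be
$$0.45+\tfrac1{10}\,g_i(\nu(y_3),\nu(y_4))+10\,\eta\,D(y_1),\qquad\text{truncated to }[f_0,f_1].$$
Let $R\subseteq[0.1,0.9]\times[0,1]^4$ consist of the points $(a,y)$ of the following two kinds.

- *Default points*, where $a=e(y)$.
- *Run points*, where $y_1$ reads as a pair with state $q$, $y_2$ reads as a pair with letter $c'$, and $a=\kappa(\tau(q,\lambda,c,c'),c)$ for some letter $c\ne *$.

The set $R$ is a finite union of rational polytopes. Define
$$\psi(a,y):=\operatorname{sgn}(e(y)-a)\cdot\operatorname{dist}_\infty((a,y),R).$$
The distance is PL and vanishes where $a=e(y)$. So $\psi$ is PL, and $|\psi|$ is the distance to $R$. Finally, let $h(y):=\min(y,19(1-y))$. This function is the identity on $[0,0.95]$, and $h(0)=h(1)=0$. The threshold gate $T_{\lambda,i}$ is given by
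$$\varphi(a,y_1,\dots,y_4):=\psi(a,h(y_1),\dots,h(y_4)).$$
We call its first input the *pivot*.

**Reduction to $\Pi^*$.** We compute an exact solution of an arbitrary circuit. Map the output of each threshold gate to its pivot, and call the nodes on cycles of this map *active*. Call the other outputs of threshold gates *idle*. Outputs of constant gates get their exact values, and nodes without a gate get 0. Idle nodes will get values in $\{0,1\}$. So $h(x[u])$ is already known for every node $u$ that is not active. Fix a pair $(q(u),\sigma(u))$ that it reads as.

Each active node $u$ is the pivot of exactly one gate with an active output. Let $\lambda(u)$ be the label of that gate, and let $p(u)$ and $s(u)$ be its second and third inputs. The cycles of $p$ among the active nodes are the rings. Give all other active nodes the letter $\circ$, and treat every node that is not on a ring as an outside node.

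Lemma 1 with $j=\infty$ gives a list of instances and, from their solutions, a run without $*$. Extend the states to the remaining active nodes by (1), using induction along $p$. Set $x[u]:=\kappa(q(u),\sigma(u))$ for all active $u$.

At a gate with an active output, the argument of $\psi$ is now a run point. Hence $\varphi=0$ and the gate imposes no constraint. At a gate with an idle output, $\varphi$ depends only on the pivot and on known values of $h$. The pivot map has no cycle through an idle node. So we can process the idle nodes in order, assigning 1 if $\varphi>0$ and 0 otherwise. All gates then hold exactly.

**Reduction from $\Pi^*$.** By taking disjoint unions, it suffices to treat one instance $I$. Take $W_I$ with at least as many nodes as $P_I$, and identify the nodes of $P_I$ with distinct nodes of $W_I$. If $v$ has the gate $g_i$ with inputs $u,u'$ in $P_I$, make $v$ the output of
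$$T_{\lambda(v),i}\big(v,\,p(v),\,s(v),\,u,\,u'\big).$$
For the other nodes of $W_I$, do the same with arbitrary $i,u,u'$.

Let $x$ be an $\varepsilon$-solution with $\varepsilon\le\varepsilon_0$. If $\varphi>\varepsilon$ at $v$, then $x[v]\ge1-\varepsilon>0.9\ge e$, which makes $\varphi\le0$. This is a contradiction, and $\varphi<-\varepsilon$ is excluded in the same way. So the argument of $\psi$ at $v$ is within $\varepsilon$ of a point $(a^v,y^v)$ of the set $R$ of its gate. In particular, all values are at most $0.95$, and $h$ does not change them. We distinguish two cases.

*Case 1: some $a^v$ is a code point.* If $a^v=\kappa(q,c)$, then $y_1^{v^+}$ is within $2\varepsilon$ of $\kappa(q,c)$. Hence it reads only as $(q,c)$, and $|10D(y_1^{v^+})|>1$. Let $\pi$ be the parity of $q$. If $v^+$ uses a default point, then $a^{v^+}$ is $f_{1-\pi}$ if $v^+$ is the root, and $f_\pi$ otherwise. If $v^+$ uses a run point, then $a^{v^+}$ is a code point by definition.

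By induction around the ring, every $a^v$ is a code point $\kappa(q(v),\sigma(v))$. Consequently, $y_2^v$ reads only as the pair of $s(v)$, and (1) holds at every node that uses a run point.

Suppose that some node uses a default point. All nodes other than the root preserve parity and pass on the states $\bot_\pi$, whichever kind of point they use. The root either uses a default point or receives a state $\bot_\pi$. In both cases it changes the parity, which is impossible. So $(\sigma,q)$ is a run. It does not use $*$, and Lemma 1 yields a solution of $I$.

*Case 2: no $a^v$ is a code point.* Then all nodes use default points. Suppose that no value lies in $[0.41,0.59]$. If $v$ is not the root and $x[p(v)]>0.59$, then $D(y_1^v)\ge0$. This gives $x[v]\ge0.45-\varepsilon$ and hence $x[v]>0.59$. By the symmetric arguments, every node other than the root is on the same side of $1/2$ as its predecessor, while the root is on the opposite side. This is impossible.

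So some $x[v]$ lies in $[0.41,0.59]$. Then $D(y_1^{v^+})=0$, and $x[v^+]$ is within $\varepsilon$ of $[0.45,0.55]$. By induction, the term with $D$ vanishes at every node. The function $\nu$ is 10-Lipschitz, and each $g_i$ is 4-Lipschitz in the maximum norm. Hence at each gate of $P_I$,
$$\nu(x[v])=g_i\big(\nu(x[u]),\nu(x[u'])\big)\pm50\varepsilon.$$
Since $50\varepsilon\le1/4$, this is a $1/4$-solution of $P_I$, and it yields a solution of $I$. □

## 6 Comparison With Prior Work

### 6.1 Hardness at Three Levels of Precision

Hardness of the standard gates was established in three steps: for inverse-exponential $\varepsilon$ by Daskalakis, Goldberg and Papadimitriou (2009), for inverse-polynomial $\varepsilon$ by Chen, Deng and Teng (2009), and for constant $\varepsilon$ by Rubinstein (2018). One may ask whether the last two steps hold for every gate set. In fact, the three levels of precision can be prescribed separately.

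**Corollary 4.** *Let $\Pi_1\le_P\Pi_2\le_P\Pi_3$ be problems in PPAD. There is a set of eight function gates for which finding an $\varepsilon$-solution is equivalent to:*

1. *$\Pi_1^*$, for every sufficiently small constant $\varepsilon>0$;*
2. *$\Pi_2^*$, if $\varepsilon=1/n$ and $n$ is part of the input in unary;*
3. *$\Pi_3^*$, if $\varepsilon$ is part of the input in binary, and also if $\varepsilon=0$.*

*Proof.* Encode an instance $I$ of $\Pi_i$ as $1^k0$, followed by $i$ in two bits and then by $I$. For $i=1$, let $k=0$. For $i=2$, let $k=\lceil\log_2(|I|+2)\rceil$. For $i=3$, let $k\ge|I|$ be a fixed polynomial bound on the length of a solution. All other strings are trivial instances. Apply Theorem 1 to this problem. Part 2 gives the three hardness claims, because $1/\varepsilon_k$ is constant, polynomial, and of polynomial length, respectively.

For the converse, apply part 1 with the least $j$ such that $\varepsilon_j\le\varepsilon$. If $\varepsilon$ is constant, only finitely many instances of $\Pi_2$ and $\Pi_3$ have level at most $j$. If $\varepsilon=1/n$, then $2^j\le n$, so instances of $\Pi_3$ of level at most $j$ can be solved by exhaustive search. In each case, the remaining instances reduce to the stated problem. □

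In particular, some gate set has a fully polynomial-time approximation scheme although finding an exact solution is PPAD-complete. Another is solvable in polynomial time for every constant $\varepsilon>0$ but PPAD-complete at inverse-polynomial precision.

### 6.2 Dichotomies and Non-Dichotomies

The closest earlier results that we know concern decision problems. Feder and Vardi (1998) showed that slight extensions of their logic for constraint satisfaction contain a problem equivalent to every problem in NP. Bodirsky and Grohe (2008) proved non-dichotomy results for constraints over infinite domains. In our setting, the constraints are fixed and piecewise linear, constant precision suffices, and every instance has a solution. The only structure available is that no node is the output of two gates. Lemma 1 uses it through the permutation $p$.

Several of our tools are adapted from other work:

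- Accepting a certificate that an encoded computation is malformed is a known technique for locally checkable problems (Balliu et al., 2018).
- Storing symbols in the digits of a real number and shifting them by a PL map goes back to Moore (1990) and Siegelmann and Sontag (1995). Bournez et al. (2026) test proximity to such an encoding with PL gadgets.
- Our hard instances can be solved in either of two ways, like the Either-Solution problem of Daskalakis and Papadimitriou (2011).
- Enforcing an equation by a comparison in a feedback loop is the principle behind the game gadgets of Daskalakis, Goldberg and Papadimitriou (2009).

## 7 Conclusion

We have shown that finite sets of PL gates realize exactly those complexities in PPAD that are closed under taking lists. Unless PPAD = FP, sub-classes of generalized circuits therefore admit neither a dichotomy nor a decidable test for hardness. Along a suitable geometric sequence of precisions, their complexity can follow any uniform, non-decreasing sequence of such problems.

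Two questions remain open. The first concerns gate sets that are continuous and also contain all constants. Theorem 1 has the first property and Theorem 2 has the second, but we do not know whether a dichotomy holds when both are required.

The second concerns the variant of Babichenko, Papadimitriou and Rubinstein (2016), in which a fraction $\delta$ of the gates may fail. For $\mathcal F_\Pi$ and any constant $\delta>0$, this variant is easy. In the proof of Lemma 1, solve the instances on rings of length at most $1/\delta$ by exhaustive search. On longer rings that would need a solution, use the letter $\circ$ and the state $\bot_0$ throughout, which violates only the gate at the root. So hardness for constant $\varepsilon$ does not in general carry over to this variant unless PPAD = FP, and our results leave room for a dichotomy there.

# Appendix

## A Graphical Games With Finitely Many Payoff Tables

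Fix a finite set of actions. A *player type* is a table that gives a rational payoff in $[0,1]$ as a function of the player's own action and the actions of an ordered list of neighbors. A game over a set of types assigns to each player a type and a list of distinct other players as neighbors. The neighbor relation need not be symmetric. In an $\varepsilon$-*well-supported Nash equilibrium* ($\varepsilon$-WSNE), every action played with positive probability earns within $\varepsilon$ of a best response.

**Theorem 3.** *For every $\Pi\in$ PPAD there are a finite set of actions and eight player types with at most three neighbors such that, for every rational $\varepsilon\in[0,1/10]$, finding an $\varepsilon$-WSNE of a game over these types is equivalent to $\Pi^*$.*

*Proof.* Take $\Sigma,Q,\tau$ from Lemma 1 and let $S:=Q\times(\Sigma\setminus\{*\})$. The actions are the elements of $S$ and three further actions, *alarm*, *zero* and *one*. All payoffs not listed below are 0.

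- A *ring player* with label $\lambda$ has two neighbors. If they play $(q,c_1)$ and $(q',c_2)$ in $S$, then every action of the form $(\tau(q,\lambda,c,c_2),c)$ pays 1.
- A *monitor* has two neighbors. If the second plays *alarm*, then *alarm* pays 1. Otherwise *alarm* pays $0.9$, and an action in $S$ pays 1 if the first neighbor plays it too.
- A *circuit player* has a first neighbor called its *switch*. If the switch does not play *alarm*, all actions in $S$ pay 1. If it does, the payoffs depend on which of three types the player has. Two types have one more neighbor. For them, *one* pays 1 if that neighbor plays *one*, and *zero* pays $1/3$ or $2/3$, respectively. The third type has two more neighbors. For it, *zero* pays 1 if either of them plays *one*, and *one* pays $1/2$.

Given any game, we construct an exact pure equilibrium with actions in $S$. Circuit players play $(\bot_0,\circ)$. Each monitor copies its first neighbor. If following first neighbors through monitors never ends, the monitor plays $(\bot_0,\circ)$. After resolving these copies, each neighbor of a ring player stands for a ring player or a fixed action, which defines $p$ and $s$. Give the letter $\circ$ to ring players that are not on cycles of $p$. Apply Lemma 1 with $j=\infty$ to the cycles, and extend the states by (1). Every player then receives payoff 1. This is the reduction to $\Pi^*$.

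Conversely, given $I$, create a ring player for each node $v$ of $W_I$, with neighbors $p(v)$ and $s(v)$. For each of them, add a monitor that has it as first neighbor, and link the monitors in one cycle through their second neighbors. Reduce $I$ to Pure-Circuit. Represent the two outputs of each PURIFY gate by the first two circuit types and the output of each NOR gate by the third. All circuit players have a monitor as their switch. Consider an $\varepsilon$-WSNE.

Suppose that every ring player plays some action in $S$ with probability at least $0.8$. The two neighbors of a ring player then play their likely actions together with probability at least $0.64$. An action that satisfies (1) with respect to these actions earns at least $0.64$, and any other earns at most $0.36$. So the likely actions form a run without $*$, which yields a solution of $I$.

Otherwise, some monitor earns less than $0.8$ from every action except *alarm*, so it plays *alarm* with certainty. Then all monitors do, and the circuit players use only *zero* and *one*. Read a player who mixes them as $\bot$. The NOR constraints hold, and the PURIFY players copy pure inputs. If the input of a PURIFY gate plays *one* with probability at least $1/2$, its first output plays *one* with certainty. If not, its second output plays *zero* with certainty. This solves the Pure-Circuit instance and hence $I$. Disjoint unions handle lists. □
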